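# COARSENING AND SELF-PRUNING IN LANGEVIN TRAINING OF TWO-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean-field Langevin dynamics for two-layer ReLU networks converge exponentially when the input distribution is sufficiently diffuse. On a finite training set, however, the free energy may have no minimizer. We determine the long-time dynamics in this case under a nondegeneracy condition, which we verify at low temperature for binary labels on nearly orthonormal inputs. Features whose activation hyperplanes pass through at least four independent inputs are taken over by a fraction of the neurons of order $1/t$. The squared norms of these neurons grow linearly in $t$ and become exponentially distributed, and the free-energy gap is asymptotic to $c_*\log t/t$. All limiting constants are explicit and independent of the initialization. At width $N$, after a time of order larger than $N^2$, each such feature is carried by exactly one neuron. The proofs use a moment hierarchy of Bessel type and a rotation that transfers weight between two neurons without changing the predictions.

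## 1 INTRODUCTION

Mean-field Langevin dynamics (MFLD) describe noisy gradient training of wide two-layer networks (Mei et al., 2018; Hu et al., 2021). In the established theory, entropy spreads the neurons out, the free energy has a unique Gibbs minimizer, and a log-Sobolev inequality gives exponential convergence to it (Nitanda et al., 2022; Chizat, 2022). Anonymous (2027) recently extended this theory to exact ReLU networks with arbitrary positive weight decay.

That result assumes that no hyperplane carries input mass, so it excludes every finite training set. The restriction matters. On finite data, the activation hyperplane of an optimal neuron can pass through many training points. Such a neuron sits on a kink of the loss and loses entropy as it grows. It can then be cheaper to represent a feature by a few large neurons than by many small ones, and minimizing sequences lose second moment at infinity. Outlier neurons have been found in equilibrium by sampling and by statistical-physics calculations (van Meegen & Sompolinsky, 2024). We ask about the dynamics:

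*How does Langevin training of a ReLU network evolve, and at what rate, when there is no minimizer to converge to?*

We answer this question with exact asymptotics. The neurons that share a feature compete for it, and their number decays according to a universal coarsening law. This law fixes the convergence rate at $\log t/t$, including the leading constant (Theorem 1). At finite width the competition ends in polynomial time with one neuron per feature (Theorem 2). Thus isotropic noise and weight decay remove the redundancy created by overparameterization, without any pruning step. Section A discusses related work.

## 2 Mean-field preliminaries and the kink obstruction

**Notation.** The Euclidean norm is $|\cdot|$, and $M_2(\mu)=\int|\theta|^2d\mu$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ for two-sided bounds. Constants $c,C>0$ may depend on the problem and on fixed auxiliary parameters, but never on time or width.

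### 2.1 The network model and its dynamics

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$ and labels $y\in\mathbb R^n$. Put $\bar x_i=(x_i,1)$ and $\langle f,g\rangle_n=n^{-1}\sum_i f_ig_i$. A neuron is $\theta=(a,v)\in\Theta=\mathbb R\times\mathbb R^{d+1}$. Let $p=d+2$, and let $\mathbb S$ be the unit sphere of $\Theta$. Define

$$\Phi(\theta)=\big(a(v\cdot\bar x_i)_+\big)_{i\le n},\qquad q_\mu=\int\Phi\,d\mu-y,\qquad U_q(\theta)=\tfrac\lambda2|\theta|^2+\langle q,\Phi(\theta)\rangle_n .$$

For weight decay $\lambda>0$, temperature $\tau>0$ and $\gamma=\mathcal N(0,(\tau/\lambda)I_p)$, the free energy is

$$\mathcal F(\mu)=\tfrac12\|q_\mu\|_n^2+\tau\,\mathrm{KL}(\mu\|\gamma).$$

The dynamics are

$$d\theta_t=-\nabla U_{q_t}(\theta_t)\,dt+\sqrt{2\tau}\,dW_t,\qquad \mu_t=\mathrm{Law}(\theta_t),\quad q_t=q_{\mu_t}.\tag{2.1}$$

We use the solution constructed by Anonymous (2027, Proposition 1 and Appendix C), a construction that applies to finite data. If $\mu_0$ has finite free energy and a finite fourth moment, then (2.1) has a global weak solution. The laws $\mu_t$ are $W_2$-continuous, have densities $\rho_t$, and have uniformly bounded second moments. With $\xi_t=\nabla U_{q_t}+\tau\nabla\log\rho_t$, they satisfy $\partial_t\mu_t=\nabla\cdot(\xi_t\mu_t)$ and

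$$\mathcal F(\mu_{t})+\int_{t'}^t\mathcal D_r\,dr=\mathcal F(\mu_{t'}),\qquad \mathcal D_t:=\int|\xi_t|^2d\mu_t.\tag{2.2}$$

Let $\zeta$ be a locally Lipschitz field of linear growth whose divergence has quadratic growth. Integration by parts gives, for almost every $t$,

$$\Big|\int(\zeta\cdot\nabla U_{q_t}-\tau\,\mathrm{div}\,\zeta)\,d\mu_t\Big|\le\Big(\mathcal D_t\int|\zeta|^2d\mu_t\Big)^{1/2}.\tag{2.3}$$

### 2.2 Equilibria with a condensate

Compactify $\Theta$ by a copy of $\mathbb S$ at infinity. Write $\mu_l\rightsquigarrow(\mu,\sigma)$ if $(1+|\theta|^2)\mu_l$ converges weakly to $(1+|\theta|^2)\mu+\sigma$, where $\sigma$ lives on that sphere. The *condensate* $\sigma$ records the second moment lost at infinity. Every sequence with bounded second moments has a subsequence converging in this sense.

**Definition 1 (Equilibrium).** A pair $(\mu,\sigma)$ with $M_2(\mu)<\infty$ and residual $q=\int\Phi\,d(\mu+\sigma)-y$ is an *equilibrium* if $\mu\propto e^{-U_q/\tau}$ and $U_q=0$ on the support of $\sigma$.

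**Proposition 1 (Convergence on every finite data set).** *Equilibria exist, and all have the same $q_*$ and $\mu_*$. Every limit pair of $\mu_t$ as $t\to\infty$ is an equilibrium. Moreover,*

$$\mathcal E(t):=\mathcal F(\mu_t)-\inf\mathcal F=\tau\,\mathrm{KL}(\mu_t\|\mu_*)+\tfrac12\|q_t-q_*\|_n^2\longrightarrow0.\tag{2.4}$$

*If the condensate is nonzero, $\mathcal F$ has no minimizer.*

The proof is in Appendix B.

### 2.3 Why kinks allow a condensate

Suppose $U_{q^\circ}\ge0$ vanishes at $u=(a^\circ,v^\circ)\in\mathbb S$. Minimizing over the rescalings $(ca^\circ,v^\circ/c)$ shows that $|a^\circ|=|v^\circ|$. When working near $u$, we orient the coordinate $a$ so that $a^\circ>0$. The *kink number* of $u$ is

$$k=\dim\mathcal K,\qquad \mathcal K=\mathrm{span}\{\bar x_i:v^\circ\cdot\bar x_i=0\}.$$

Write $\theta=z+b$, where $b$ is the projection of $v$ on $\mathcal K$ and $z=(a,v-b)$. On a narrow cone $\mathcal C(\delta)=\{\theta:|\theta/|\theta|-u|<\delta\}$, all other inputs keep their activation. Hence, on this cone,

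$$U_q(\theta)=\tfrac12z^\top A_qz+\tfrac\lambda2|b|^2+a\,\phi_q(b),\qquad z^\top A_qz=\lambda|z|^2-2a\,g_q\cdot(v-b).\tag{2.5}$$

Here $g_q\in\mathcal K^\perp$ and $\phi_q$ are linear in $q$, and $\phi_q$ is Lipschitz and positively one-homogeneous. Minimality of $u$ gives $A_{q^\circ}u=0$, so the other eigenvalues of $A_{q^\circ}$ are $\lambda$ or $2\lambda$.

Call $u$ *sharp* if $\phi_{q^\circ}(b)>0$ for $b\ne0$. For $q$ near $q^\circ$, let $\alpha_q$ be the lowest eigenvalue of $A_q$ and $e_q$ its unit eigenvector near $u$. Write

$$z=re_q+z_\perp,\qquad\theta_\perp=z_\perp+b,\qquad Q=|z_\perp|^2+a|b|.$$

If $u$ is sharp, fix $\delta_0$ small and put $\mathcal C=\mathcal C(\delta_0)$. On $\mathcal C$ we have $a\asymp r\asymp|\theta|$ and $\phi_q(b)\asymp|b|$, and (2.5) gives

$$U_q-\tfrac12\alpha_qr^2\asymp Q\asymp\theta_\perp\cdot\nabla U_q,\qquad|\theta_\perp|^2\le CQ.\tag{2.6}$$

For $r\ge1$, integrating $e^{-cQ}$ over $\theta_\perp$ leaves a density of order $r^{-k}$. Thus, when $\alpha_q=0$, the Gibbs weight has finite second moment on $\mathcal C$ exactly when $k\ge4$. In that case the Gibbs part can supply only a bounded amount of the feature $\Phi(u)$. Any further amount must come from the condensate.

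## 3 Standing assumptions and main results

### 3.1 Initialization and data assumptions

**Assumption 1 (Initialization).** *The law $\mu_0$ has finite free energy and finite moments of all orders.*

**Definition 2 (Regular pair).** A pair $(q,\sigma)$ with $U_q\ge0$ is *regular* if:

- the zeros $u_1,\dots,u_J$ of $U_q$ on $\mathbb S$ are sharp, with $J\ge1$;
- the vectors $\Phi(u_j)$ are linearly independent;
- $\sigma=\sum_jw_j\delta_{u_j}$ with all $w_j>0$.

This is the analogue of the nondegeneracy conditions used in sparse deconvolution (Duval & Peyré, 2015).

**Assumption 2 (Regular condensate).** *There is an equilibrium $(\mu_*,\sigma_*)$ for which $(q_*,\sigma_*)$ is regular.*

We write $u_j,w_j,k_j,\mathcal C_j$ for its directions, weights, kink numbers and cones, the cones being disjoint. Section 2.3 forces $k_j\ge4$. Linear independence makes $\sigma_*$ unique, so $\mu_t\rightsquigarrow(\mu_*,\sigma_*)$.

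Assumption 2 can be checked on the noiseless weight-decay problem

$$\min_{\sigma\ge0}\ \tfrac12\Big\|\int_{\mathbb S}\Phi\,d\sigma-y\Big\|_n^2+\tfrac\lambda2\sigma(\mathbb S).\tag{3.1}$$

**Proposition 2 (Verification at low temperature).**

*(i) Suppose that a solution of (3.1) forms a regular pair with its residual, and that some atom has kink number at least four. Then Assumption 2 holds for all small $\tau$. The atoms of $\sigma_*$ correspond one-to-one to the optimal atoms with $k\ge4$, have the same kink numbers, and converge to them in direction and weight as $\tau\to0$.*

*(ii) Let the inputs be orthonormal, let $y_i=\pm1$ with class sizes $n_\pm\ge4$, and let $\lambda\le1/n$. Then the solution of (3.1) is regular and has two atoms, with kink numbers $n_-$ and $n_+$. The same holds whenever the Gram matrix is sufficiently close to the identity.*

For fixed $n$, part (ii) covers independent uniform unit inputs with probability tending to one as $d\to\infty$. The proof is in Appendix C.

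### 3.2 Main results

**Theorem 1 (Coarsening law and exact convergence rate).** *Suppose Assumptions 1 and 2 hold, and set $\kappa_j=2\tau(k_j+1)$. For every $j$ and every $x>0$,*

$$\lim_{t\to\infty}t\,\mu_t\big(\theta\in\mathcal C_j,\ |\theta|^2>xt\big)=\frac{w_j}{\kappa_j}\,e^{-x/\kappa_j}.\tag{3.2}$$

*Moreover,*

$$\mathcal F(\mu_t)-\inf\mathcal F\sim c_*\frac{\log t}{t},\qquad c_*=\sum_{j=1}^J\frac{(k_j-3)\,w_j}{4(k_j+1)}.\tag{3.3}$$

Thus a fraction $w_j/(\kappa_jt)$ of the neurons, with mean squared norm $\kappa_jt$, carries the whole weight $w_j$. By (3.3), no Polyak–Łojasiewicz inequality holds along any of these trajectories.

Next consider a network of width $N$, with empirical law $\mu^N=N^{-1}\sum_i\delta_{\theta_i}$, trained by

$$d\theta_i=-\nabla U_{q_{\mu^N}}(\theta_i)\,dt+\sqrt{2\tau}\,dW_i,\qquad(\theta_i(0))_{i\le N}\sim\mu_0^{\otimes N}.\tag{3.4}$$

**Theorem 2 (One neuron per feature in polynomial time).** *Suppose Assumptions 1 and 2 hold, and let $T_N/N^2\to\infty$. Observe (3.4) at an independent uniform time in $[0,T_N]$. Let $i_j$ index the largest neuron in $\mathcal C_j$. Then, in probability,*

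$$\frac{\theta_{i_j}}{\sqrt N}\to\sqrt{w_j}\,u_j\quad(j\le J),\qquad W_2\Big(\frac1{N-J}\sum_{i\notin\{i_1,\dots,i_J\}}\delta_{\theta_i},\ \mu_*\Big)\to0.$$

Suppose the solution of (3.1) is regular and all its atoms have $k\ge4$. Keeping only the $J$ largest neurons then recovers this global optimum, as $N\to\infty$ and then $\tau\to0$. In the setting of Proposition 2(ii), two neurons remain. Theorem 2 is proved in Appendix F.

## 4 Proof of the main result

Write $\mathcal L=\partial_t-\nabla U_{q_t}\cdot\nabla+\tau\Delta$. The drift has linear growth, so all moments of $\mu_t$ are locally bounded in time. Itô's formula gives $\frac d{dt}\int\psi\,d\mu_t=\int\mathcal L\psi\,d\mu_t$ for the test functions used below.

In Sections 4.1 and 4.2 we fix one feature, drop its index, and set

$$\nu=(k+1)/2\ge5/2.$$

### 4.1 Reduction to a moment hierarchy

The first two lemmas are proved in Appendix D. They use only $q_t\to q_*$, with no rate.

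**Lemma 1 (Confinement).** *For every $\delta\in(0,\delta_0]$ and $\beta\ge0$, the integral of $|\theta|^\beta$ against $\mu_t$ over the complement of $\bigcup_j\mathcal C_j(\delta)$ is bounded uniformly in $t$.*

**Lemma 2 (Slow coordinate).** *There is a continuous function $\eta$ on a half-line $[t_0,\infty)$ with the following property. For all $\beta>1$ and $\varepsilon>0$, there are $\delta>0$ and quadratic forms $X^\pm$, with bounded coefficients that are $C^1$ in time, such that for large $t$, almost everywhere on $\mathcal C(\delta)$, we have $|X^\pm/|\theta|^2-1|\le\varepsilon$ and*

$$\pm\Big[\mathcal L(X^\pm)^\beta-2\beta\eta\,(X^\pm)^\beta-4\tau\beta(\beta-\nu\mp\varepsilon)(X^\pm)^{\beta-1}\Big]\ge0.\tag{4.1}$$

Up to the common growth rate $2\eta$, the squared norm therefore behaves like a squared Bessel process of dimension $1-k$. We remove the unknown rate by setting

$$\Lambda(t)=\exp\Big(2\int_{t_0}^t\eta\Big),\qquad s(t)=4\tau\int_{t_0}^t\frac{dt'}{\Lambda(t')},\qquad P_\beta=\Lambda^{-\beta}\int_{\mathcal C}|\theta|^{2\beta}d\mu_t .$$

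We regard functions of $t$ also as functions of $s$.

**Lemma 3 (Moment hierarchy).** *For $\beta>2$ and $\varepsilon>0$, there are locally absolutely continuous $P^\pm_\beta$ such that, for large $t$,*

$$|P_\beta^\pm/P_\beta-1|\le\varepsilon,\qquad\pm\Big[\frac{dP^\pm_\beta}{ds}-\beta(\beta-\nu)P_{\beta-1}\Big]\ge-\varepsilon P_{\beta-1}.\tag{4.2}$$

*Proof.* Apply Lemma 2 with a smaller $\varepsilon$. Let $\chi$ be a smooth angular cutoff, supported in $\mathcal C(\delta)$ and equal to one on $\mathcal C(\delta/2)$. Put $P^\pm_\beta=\int\chi\,(X^\pm/\Lambda)^\beta d\mu_t$.

The derivative of $\Lambda^{-\beta}$ cancels the term containing $\eta$ in (4.1). By Lemma 1, the cutoff contributes $O(\Lambda^{-\beta})$ to $P_\beta^\pm$ and to its $t$-derivative. Since $w>0$, we have $\int_{\mathcal C}|\theta|^{2\beta'}d\mu_t\to\infty$ for every $\beta'>1$. Taking $\beta'=\beta$ and $\beta'=\beta-1$ shows that these errors are $o(P_\beta)$ and $o(\dot sP_{\beta-1})$. □

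### 4.2 Selection of the self-similar profile

**Step 1. The exponential shape.** We first show that $s\to\infty$. Suppose instead that $s$ is bounded. Since $P_{\beta-1}\le1+P_\beta$, (4.2) bounds $P_{\nu+2}$ above. It also bounds $P_{\nu+1}$ below, because $P_{\nu+1}^+$ increases. Log-convexity of moments gives $P_1\ge c$. As $\Lambda P_1\le M_2(\mu_t)$, the function $\Lambda$ is bounded. This forces $s\to\infty$, a contradiction.

The ratios $L_\beta=P_\beta/P_{\beta-1}$ are nondecreasing in $\beta$. For $\beta>2$, consider the equation

$$\frac{dL}{ds}=(\beta+1)(\beta+1-\nu)-\beta(\beta-\nu)\frac{L}{L_\beta}.\tag{4.3}$$

By (4.2), $P^-_{\beta+1}/P^+_\beta$ is a subsolution and $P^+_{\beta+1}/P^-_\beta$ is a supersolution, once the two coefficients are changed by $O(\varepsilon)$. Both ratios equal $(1+O(\varepsilon))L_{\beta+1}$.

The last term of (4.3) changes sign at $\beta=\nu$. Dropping it and using monotonicity in $\beta$ gives

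$$\limsup\frac{L_{\nu+1}}s\le(\beta+1)(\beta+1-\nu)\qquad(\beta>\nu),$$

$$\liminf\frac{L_{\nu+1}}s\ge\liminf\frac{L_{\beta+1}}s\ge(\beta+1)(\beta+1-\nu)\qquad(2<\beta<\nu).\tag{4.4}$$

Letting $\beta\to\nu$ yields $L_{\nu+1}\sim(\nu+1)s$. If $L_\beta\sim\beta s$ for some $\beta>\nu$, comparison in the linear equation (4.3) gives $L_{\beta+1}\sim(\beta+1)s$. By induction,

$$\frac{P_{\nu+l}}{s^lP_\nu}\to\frac{\Gamma(\nu+l+1)}{\Gamma(\nu+1)},\qquad l=0,1,2,\dots$$

These limits are the moments of the Gamma$(\nu+1)$ law, and they determine it. Define

$$\ell=\Lambda s,\qquad m=\frac{P_\nu}{\Gamma(\nu+1)s^\nu}.$$

Under the probability measure proportional to $\mathbf 1_{\mathcal C}|\theta|^{2\nu}\mu_t$, the variable $|\theta|^2/\ell$ thus converges in law to Gamma$(\nu+1)$. Removing the weight gives, for every $x>0$,

$$\mu_t(\mathcal C,\ |\theta|^2>x\ell)\sim me^{-x},\qquad\int_{\mathcal C}(|\theta|^2-x\ell)_+\,d\mu_t\sim m\ell e^{-x}.\tag{4.5}$$

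We record three consequences.

- We have $\ell\to\infty$, since $(\nu+1)\ell\sim\Lambda L_{\nu+1}\ge(\Lambda^\nu P_\nu)^{1/\nu}$.
- By (4.2) and $L_{\nu+1}\sim(\nu+1)s$, the function $P_{\nu+1}$ is regularly varying in $s$ with index $1$. Hence $m$ is regularly varying with index $-\nu$.
- Interpolation gives $P_{\nu+3/4}\le Cms^{\nu+3/4}$. Then (4.4) with $\beta=\nu-\frac14$ gives

$$P_{\nu-1/4}\le Cms^{\nu-1/4}.\tag{4.6}$$

**Step 2. Intermediate scales.** We must exclude condensate mass at scales $1\ll|\theta|^2\ll\ell$. Fix $\beta=\nu-\frac18>2$. Consider a sequence of times $s_1\to\infty$ along which

$$\Lambda(s)\ge c\,\Lambda(s_1)\qquad\text{for }s_1/2\le s\le s_1.\tag{4.7}$$

We claim that at these times, uniformly in $T\ge1$,

$$\mu_t(\mathcal C,\ |\theta|^2\ge T)\le(1+o(1))\,m+CT^{1-\beta}.\tag{4.8}$$

Take $X^-$ and $\chi$ as above, with $\varepsilon$ small. For $s\le s_1$, set

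$$B(s)=\frac T{\Lambda(s_1)}+\frac{s_1-s}{16},\qquad Z=\frac{X^-}{\Lambda B}.$$

By (4.1), $\mathcal LZ^\beta\le\dot s\,\beta Z^{\beta-1}(Z-1)/(16B)$. Let $G$ be smooth, concave and nondecreasing, with $G(0)=0$ and $G=1$ on $[\frac12,\infty)$. Then $\mathcal LG(Z^\beta)\le0$ on $\mathcal C(\delta)$. Since $G$ is Lipschitz, Lemma 1 bounds the cutoff terms and gives

$$\frac d{ds}\int\chi\,G(Z^\beta)\,d\mu_t\le C\Lambda^{1-\beta}B^{-\beta}.$$

Fix $\vartheta\in(0,\frac12)$ and integrate over $[(1-\vartheta)s_1,s_1]$. By (4.7), the right side contributes at most $CT^{1-\beta}$, with $C$ independent of $\vartheta$. At the final time, the integral bounds the left side of (4.8) up to $O(T^{-\beta})$, again by Lemma 1.

At the initial time, the integral is at most

$$\int_{\mathcal C}\min\{1,C_\vartheta(|\theta|^2/\ell)^\beta\}\,d\mu_t .$$

Split it at $|\theta|^2=x\ell$. By (4.5) and (4.6), it is at most $(1+o(1)+C_\vartheta x^{1/8})\,m((1-\vartheta)s_1)$. Regular variation gives $m((1-\vartheta)s_1)\sim(1-\vartheta)^{-\nu}m(s_1)$. Letting $x\to0$ and then $\vartheta\to0$ proves (4.8).

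**Step 3. Return to physical time.** For fixed $T_0\ge1$, Proposition 1 gives

$$\int_{\mathcal C}(|\theta|^2-T_0)_+\,d\mu_t\to w+\int_{\mathcal C}(|\theta|^2-T_0)_+\,d\mu_*.\tag{4.9}$$

Together with (4.5) and $\ell\to\infty$, this implies $\limsup m\ell\le w$.

Along a sequence satisfying (4.7), integrate (4.8) over $T\in[T_0,x\ell]$ and use (4.5) beyond $x\ell$. The left side of (4.9) is then at most

$$(x+e^{-x}+o(1))\,m\ell+CT_0^{2-\beta}.$$

Hence $\liminf m\ell\ge w$ along that sequence.

Now choose a sequence realizing the overall $\liminf m\ell$. If this value is zero, choose times of record minima. In either case, eventually $(m\ell)(s)\ge\frac12(m\ell)(s_1)$ on $[s_1/2,s_1]$. Since $\Lambda=m\ell/(ms)$ and $ms$ is regularly varying, (4.7) holds. Therefore

$$m\ell\to w.$$

In particular, (4.7) and (4.8) hold at all large times.

Finally, $4\tau\,dt/ds=\Lambda\sim w/(sm)$, which is regularly varying with index $\nu-1$. Karamata's theorem states that $\int^sf\sim sf(s)/\nu$ for such a function $f$ (Bingham et al., 1987). Hence $4\tau t\sim w/(\nu m)$, that is,

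$$m\sim\frac w{\kappa t},\qquad\ell\sim\kappa t,\qquad\kappa=4\tau\nu=2\tau(k+1).\tag{4.10}$$

Substituting into (4.5) proves (3.2).

### 4.3 The free-energy gap

Let $E_j=\mathcal C_j\cap\{|\theta|^2>xt\}$. Section 2.3 gives $\mu_*(E_j)\asymp t^{(1-k_j)/2}$. Apply the data-processing inequality in (2.4) to the partition formed by the $E_j$ and their complement. By (3.2),

$$\mathcal E(t)\ge(1-o(1))\,\tau\sum_j\frac{w_je^{-x/\kappa_j}}{\kappa_jt}\cdot\frac{k_j-3}2\log t.$$

Letting $x\to0$ gives the lower bound in (3.3). The upper bound rests on the following estimate, proved in Appendix E.

**Proposition 3 (Energy–dissipation estimate).** *For every $B>1$ and almost every sufficiently large $t$,*

$$t\,\mathcal E(t)\le(c_*+1/B)\log t+t^2\mathcal D_t/B.$$

Since $\mathcal E'=-\mathcal D_t$, this gives $(t^B\mathcal E)'\le(Bc_*+1)t^{B-2}\log t$. Therefore

$$\limsup_{t\to\infty}\frac{t\,\mathcal E(t)}{\log t}\le\frac{Bc_*+1}{B-1}.$$

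Letting $B\to\infty$ completes the proof of Theorem 1. □

## 5 CONCLUDING REMARKS

On finite data with a regular condensate, the last stage of Langevin training is a coarsening process. Its profile and rate are determined by the temperature and by the weights and kink numbers of the learned features.

The results are asymptotic, and we do not bound the time at which coarsening begins. Assumption 2 is verified on an open family of data sets, but is not claimed for almost every data set. Extrapolating (3.2) to a single surviving neuron suggests a pruning time of order $N$. Theorem 2 proves only the quadratic upper bound.

## A Related work

**Mean-field training.** Our starting point is Anonymous (2027), from which we take the construction of the flow and the idea of studying tubes around minimizing rays. Wei et al. (2019) prove polynomial-time optimization for homogeneous networks when neurons are reinjected. Shevchenko et al. (2022) study noisy training on finite univariate data, where kink numbers are at most one. None of these works treats coarsening.

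**Outlier neurons.** The equilibrium picture of a bulk with a few outliers is not ours. For ReLU networks it appears in van Meegen & Sompolinsky (2024), including experiments on orthogonal data, and in the replica analysis of *Two-fluid kernel renormalization* (2026). Our contribution is the dynamics by which it forms. In Xu et al. (2026), "condensation" refers to a different effect, the alignment of neuron directions.

**Coarsening.** Loss of excess mass at infinity is classical for the Becker–Döring equations (Ball et al., 1986) and for a Fokker–Planck analogue (Conlon & Schlichting, 2017). Proposition 1 follows that pattern. Power-law weights produce a single condensate in zero-range processes (Großkinsky et al., 2003). Time changes to linear equations are used to prove self-similarity by Eichenberg & Schlichting (2021); see also Pohl & Niethammer (2023). Here the one-dimensional equation and the conservation law hold only asymptotically, and the moment-ratio argument accommodates both errors.

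## B Proof of Proposition 1

**Uniqueness.** For two equilibria with residuals $q,q'$,

$$\|q-q'\|_n^2=\int(U_q-U_{q'})\,d(\mu+\sigma-\mu'-\sigma').$$

The right side equals

$$-\tau\mathrm{KL}(\mu\|\mu')-\tau\mathrm{KL}(\mu'\|\mu)-\int U_{q'}\,d\sigma-\int U_q\,d\sigma'.$$

A two-homogeneous potential with integrable Gibbs weight is nonnegative. Hence this expression is nonpositive, and $q=q'$.

**A criterion.** Suppose a pair $(\mu,\sigma)$ with residual $q$ satisfies

$$\int(\zeta\cdot\nabla U_q-\tau\,\mathrm{div}\,\zeta)\,d\mu=0\quad(\zeta\in C_c^\infty),\qquad\int U_q\,d(\mu+\sigma)=\frac{\tau p}2.\tag{B.1}$$

The first identity gives $\mu\propto e^{-U_q/\tau}$, so $U_q\ge0$. Homogeneity gives $\int U_q\,d\mu=\tau p/2$. Thus $\int U_q\,d\sigma=0$, and the pair is an equilibrium.

**Convergence.** Let $t_l\to\infty$. By (2.2), there are $t'_l\in[t_l,t_l+1]$ with $\mathcal D_{t_l'}\to0$. The continuity equation gives

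$$W_2^2(\mu_{t_l},\mu_{t'_l})\le\int_{t_l}^{t_l+1}\mathcal D_t\,dt\to0,$$

so the two sequences have the same limit pairs.

The functions $\sqrt{\rho_{t_l'}}$ are bounded in $H^1$. Along a subsequence, the densities therefore converge in $L^1$ and are bounded in $L^{p/(p-2)}$. With the second-moment bound, this also gives convergence of their entropies. Passing to the limit in (2.3), with $\zeta\in C_c^\infty$ and with $\zeta=\theta$, yields (B.1).

Expanding the square around $q_*$ gives, for a constant $F_*$,

$$\mathcal F(\mu)=F_*+\tau\mathrm{KL}(\mu\|\mu_*)+\tfrac12\|q_\mu-q_*\|_n^2 .$$

Along the subsequence, $\tau\mathrm{KL}(\mu_{t'_l}\|\mu_*)\to\int U_{q_*}d\sigma=0$. Hence $F_*=\inf\mathcal F$, and monotonicity proves (2.4).

A minimizer must equal $\mu_*$ and have residual $q_*$, which requires $\int\Phi\,d\sigma=0$. Since $\int U_{q_*}d\sigma=0$, this forces $\sigma=0$. □

## C Proof of Proposition 2

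**Part (i).** Constants in this part are independent of $\tau$. A measure solves (3.1) exactly when its residual satisfies $U_q\ge0$ and $\int U_q\,d\sigma=0$. The optimal residual $q^\circ$ is unique by strict convexity. The solution $\sigma^\circ$ is then unique by regularity.

For an equilibrium at temperature $\tau$, let $\bar\sigma$ be $\sigma_*$ plus the angular projection of $|\theta|^2\mu_*$. Its residual is $q_*$, and

$$\tfrac\lambda2\bar\sigma(\mathbb S)+\langle q_*,q_*+y\rangle_n=\int U_{q_*}d\bar\sigma=\tau p/2 .$$

Thus $\bar\sigma$ stays bounded as $\tau\to0$, and every limit solves (3.1). Hence $\bar\sigma\to\sigma^\circ$ and $q_*\to q^\circ$.

For small $\tau$, all zeros of $U_{q_*}$ lie in the cones around the atoms of $\sigma^\circ$. In each cone $\alpha_{q_*}\ge0$, because $U_{q_*}\ge0$. By (2.6), the only possible zero direction is $e_{q_*}$. If it is a zero, it is sharp and has the same kink number.

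If $k\le3$, such a zero contradicts $M_2(\mu_*)<\infty$. If $k\ge4$, scaling gives

$$\int_{\mathcal C}|\theta|^2d\mu_*\le C\tau^{-p/2}\int_{\mathcal C}|\theta|^2e^{-cQ/\tau}d\theta\le C\tau .$$

So the mass of $\sigma_*$ in this cone tends to the positive optimal weight. Linear independence persists by continuity.

**Part (ii).** The inverse Gram matrix of the $\bar x_i$ is $H=I-\mathbf 1\mathbf 1^\top/(n+1)$. Write $h=(v\cdot\bar x_i)_i=h_+-h_-$, and let $\|\cdot\|_H$ be the norm defined by $H$. Then

$$|v|^2\ge\|h\|_H^2=\|h_+\|_H^2+\|h_-\|_H^2+\frac{2}{n+1}(\mathbf 1^\top h_+)(\mathbf 1^\top h_-).\tag{C.1}$$

Let $I_\pm$ be the two classes, and put $\ell_\pm^2=\|\mathbf 1_{I_\pm}\|_H^2=n_\pm(n_\mp+1)/(n+1)$. Set $q_i=\mp\lambda n\ell_\pm/n_\pm$ on $I_\pm$. Direct calculation gives

$$-\frac{\langle q,h_+\rangle_n}{\lambda}=\frac{\mathbf 1_{I_+}^\top Hh_+}{\ell_+}-c_0\sum_{i\in I_-}(h_i)_+,\qquad c_0=\frac{\ell_-}{n_-}-\frac{n_+}{(n+1)\ell_+}.$$

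Here $c_0>0$, because $\ell_+\ell_->n_+n_-/(n+1)$. For $a>0$, Cauchy–Schwarz yields

$$U_q\ge\lambda a\Big(|v|-\|h_+\|_H+c_0\sum_{i\in I_-}(h_i)_+\Big)\ge0 .$$

We have $U_q=0$ exactly when $a=|v|$, $v\in\mathrm{span}\{\bar x_i\}$, and $h$ is a positive multiple of $\mathbf 1_{I_+}$. Near this zero, (C.1) gives $U_q\ge c\sum_{i\in I_-}|h_i|$. So the zero is sharp, with $k=n_-$. The case $a<0$ is symmetric.

Since $\ell_\pm<n_\pm$ and $\lambda n\le1$, the vector $y+q$ is a combination of $\mathbf 1_{I_+}$ and $-\mathbf 1_{I_-}$ with positive coefficients. This gives an optimal measure with two atoms, and it is regular.

Problem (3.1) depends on the inputs only through their Gram matrix. Under small perturbations its solutions converge to this one, and (2.5) varies continuously because the $\bar x_i$ remain independent. As in part (i), each cone contains at most one zero direction, which is sharp and must carry positive weight. □

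## D Confinement and the slow coordinate

**Proof of Lemma 1.** Choose a smooth angular function $\chi$ equal to $-1$ on each $\mathcal C_j(\delta/2)$ and to $1$ outside $\bigcup_j\mathcal C_j(\delta)$. In $\mathcal C_j(\delta)$, let it be a nondecreasing function of $S=|\theta_\perp|^2/|\theta|^2$, computed at $q_*$, with $\chi'>0$ where $|\chi|\le\frac12$. Set $V=|\theta|^2\chi$.

By (2.6) and the smallness of $\delta_0$,

$$|\theta|^2\nabla S\cdot\nabla U_{q_*}=2\theta_\perp\cdot\nabla U_{q_*}-4SU_{q_*}\ge cU_{q_*}.$$

Hence on $\{V>0\}$,

$$\nabla V\cdot\nabla U_{q_*}\ge(4\chi+c\chi')U_{q_*}\ge c|\theta|^2 .$$

The final bound persists for $U_{q_t}$ at large times. Also $|\nabla V|\le C|\theta|$ and $|\Delta V|\le C$. For $\beta\ge3$, it follows that

$$\mathcal LV_+^\beta\le\beta V_+^{\beta-2}\big[V_+(C-c|\theta|^2)+C\beta|\theta|^2\big]\le C(1+|\theta|^2)-cV_+^\beta .$$

The last step treats bounded and large $V$ separately and uses $V\le|\theta|^2$. Since $M_2(\mu_t)$ is bounded, so is $\int V_+^\beta d\mu_t$. Outside the cones, $V=|\theta|^2$. □

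**Proof of Lemma 2.** Write $A_t=A_{q_t}$. We first find a unit solution of

$$\dot e=A_te-(e^\top A_te)e$$

that tends to $u$. For any unit solution, $S=1-(e\cdot u)^2$ satisfies

$$\dot S\ge2\lambda S(1-S)-4\|A_t-A_{q_*}\| .$$

Solve backward from $e(t')=u$. For large $t\le t'$, this inequality gives $S(t)\le5\lambda^{-1}\sup_{r\ge t}\|A_r-A_{q_*}\|$. A subsequential limit as $t'\to\infty$ is the required solution.

Put $\eta=-e^\top A_te$ and $R=e\cdot z$, and let $e^a$ be the $a$-coordinate of $e$. Then $\eta\to0$. With $\phi=\phi_{q_t}(b)$, (2.5) gives

$$\mathcal LR=\eta R-e^a\phi,\qquad\mathcal L|b|^2=-2\lambda|b|^2-2a\phi+2\tau k .$$

For $X^\pm=R^2-(1\pm\varepsilon')|b|^2$, we obtain

$$\mathcal LX^\pm=2\eta X^\pm+2\tau\big(1-(1\pm\varepsilon')k\big)+2\big[(1\pm\varepsilon')a-Re^a\big]\phi+2(1\pm\varepsilon')(\lambda+\eta)|b|^2 .$$

On $\mathcal C(\delta)$ at large times, $|a-Re^a|\le C\delta a$ and $|b|^2\le C\delta a\phi$. If $\delta\ll\varepsilon'$, the last two terms together therefore have sign $\pm$. Moreover, $X^\pm=(1+O(\delta))|\theta|^2$ and $|\nabla X^\pm|^2=(4+O(\delta))X^\pm$.

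Take $\varepsilon'\ll\varepsilon$. The chain rule and the identity $2\tau(1-k)+4\tau(\beta-1)=4\tau(\beta-\nu)$ prove (4.1). □

## E Proof of Proposition 3

Fix a large $t$ and abbreviate $\mu=\mu_t$, $\rho=\rho_t$, $q=q_t$, $U=U_q$ and $\mathcal D=\mathcal D_t$. Put

$$K=1+t^2\mathcal D,\qquad T=t/\log^2t .$$

If $K>t$, the claim follows from $\mathcal E\to0$. We therefore assume $K\le t$.

### E.1 Estimates on the large neurons

Let $0\le\psi_j\le1$ be a cutoff supported in $\mathcal C_j\cap\{|\theta|^2\ge T\}$, equal to one on $\mathcal C_j(\delta_0/2)\cap\{|\theta|^2\ge2T\}$, with $|\nabla\psi_j|\le C/|\theta|$. By (4.5), (4.8), (4.10) and Lemma 1,

$$\mu(\mathrm{supp}\,\psi_j)\le\frac Ct,\qquad p_j:=\int\psi_j^2d\mu\sim\frac{w_j}{\kappa_jt},\qquad\int\psi_j^2|\theta|^2d\mu\ge c .$$

Apply (2.3) to the fields $\psi_j^2\theta_\perp$, $\psi_j^2\theta$ and $\psi_j^2|b|b/a$. The first two have bounded divergence. The third satisfies

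$$\zeta\cdot\nabla U\ge c\psi_j^2|b|^2,\qquad|\zeta|\le C\psi_j|b|,\qquad|\mathrm{div}\,\zeta|\le C\psi_j|b|/\sqrt T .$$

Using (2.6) and Cauchy–Schwarz, we obtain respectively

$$\int\psi_j^2Q\,d\mu\le\frac Ct,\qquad\Big|\int\psi_j^2U\,d\mu\Big|\le\frac{C\sqrt K}t,\qquad\int\psi_j^2|b|^2d\mu\le\frac{CK\log^2t}{t^2}.\tag{E.1}$$

The first two bounds and (2.6) give $|\alpha_q|\le C\sqrt K/t$ in every cone.

### E.2 A normalizable comparison measure

Set $V=U+\omega|\theta|^2$ with $\omega=C_1\sqrt K/t$. Choose $C_1$ so that $\alpha_q+2\omega>0$ in every cone. Then $V\le C|\theta|^2$ everywhere, $V\ge cQ$ on the cones, and $V\ge c|\theta|^2$ outside $\bigcup_j\mathcal C_j(\delta_0/2)$. Hence $\hat\mu=\hat Z^{-1}e^{-V/\tau}d\theta$ satisfies

$$\hat Z\asymp1,\qquad\hat\mu(|\theta|^2\ge T)\le CT^{-3/2}.$$

Convexity of the loss gives $\mathcal F(\mu)-\mathcal F(\pi)\le\tau\mathrm{KL}(\mu\|\hat\mu)+\omega M_2(\pi)$ for every finite-energy $\pi$. Take $\pi=\mu_{t'}$ and let $t'\to\infty$. With $h=(d\mu/d\hat\mu)^{1/2}$, we get

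$$\mathcal E(t)\le\tau\int\log h^2\,d\mu+\frac{C\sqrt K}t,\qquad\int|\nabla h|^2d\hat\mu\le C(\mathcal D+\omega^2)\le\frac{CK}{t^2}.\tag{E.2}$$

We next prove a weighted Poincaré inequality, following the Lyapunov method of Bakry et al. (2008). Let $0\le\varsigma\le1$ be a smooth angular function, zero on each $\mathcal C_j(\delta_0/2)$ and one outside the cones. For $|\theta|\ge1$, put

$$\zeta=(1-\varsigma^2)\,e_q/r+\varsigma^2\,\theta/|\theta|^2,$$

and extend $\zeta$ smoothly inside. In each cone $e_q\cdot\nabla V=(\alpha_q+2\omega)r+e_q^a\phi_q\ge0$. Therefore, outside a fixed ball,

$$\zeta\cdot\nabla V-\tau\,\mathrm{div}\,\zeta\ge\frac{\tau-C\varsigma}{|\theta|^2}+c\varsigma^2\ge\frac\tau{2|\theta|^2}.$$

Let $\bar h$ be the average of $h$ on that ball. Multiply by $(h-\bar h)^2$ and integrate by parts against $\hat\mu$. Using $|\zeta|\le C/(1+|\theta|)$ and the Poincaré inequality on the ball gives

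$$\int\frac{(h-\bar h)^2}{1+|\theta|^2}\,d\hat\mu\le C\int|\nabla h|^2d\hat\mu.\tag{E.3}$$

### E.3 Entropy of the bulk

Let $\psi_0^2=1-\sum_{j\ge1}\psi_j^2$. On $\{|\theta|^2\le2T\}$, both $h$ and $1$ have $L^2(\hat\mu)$ norm $1-O(1/t)$. Thus (E.2) and (E.3) give $|\bar h-1|^2\le CTK/t^2$. Lemma 1 controls the rest of the support of $\psi_0$, so

$$\int\psi_0^2(h-1)^2d\hat\mu\le CTK/t^2+CT^{-3/2}.\tag{E.4}$$

For $L\ge1$, we have the pointwise inequality

$$h^2\log h^2\le h^2-1+CL(h-1)^2+h^2(\log h^2-L)_+.\tag{E.5}$$

Take $L=C_2\log t$ with $C_2$ large, and note that $\log h^2=\log\rho+V/\tau+O(1)$. The Sobolev inequality bounds $\rho$ in $L^{p/(p-2)}$, so $\int(\log\rho-L/3)_+\,d\mu\le C/t$.

To control $U$, apply (2.3) to $\zeta=\theta\min\{1,e^{U/(2\tau)-L/6}\}$. The integrand on the left is at least $U$ where $U\ge\tau L/3$, and at least $-Ce^{-L/6}$ elsewhere. Therefore $\int(U/\tau-L/3)_+\,d\mu\le C\sqrt K/t$. The same bound follows for $\int(\log h^2-L)_+\,d\mu$.

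Finally, $\int\psi_0^2(h^2-1)\,d\hat\mu\le\hat\mu(|\theta|^2\ge T)$. Combining these bounds with (E.4) and (E.5) gives

$$t\int\psi_0^2\log h^2\,d\mu\le C\sqrt K+CK/\log t.\tag{E.6}$$

### E.4 Entropy of the condensate

Let $g^2=\psi_j^2\rho/p_j$, a probability density. The Euclidean log-Sobolev inequality (Bakry et al., 2014), applied after rescaling each coordinate, gives in any orthonormal basis

$$\int g^2\log g^2\le\frac12\sum_{l=1}^p\log\Big(\frac2{\pi e}\int(\partial_lg)^2\Big).$$

From $\tau\nabla\log\rho=\xi_t-\nabla U$,

$$\int(\partial_lg)^2\le Ct\Big(\frac1{tT}+\mathcal D+\int\psi_j^2(\partial_lU)^2d\mu\Big).$$

By (2.5) and (E.1), the right side is at most:

- $CK\log^2t/t$ in the direction $e_q$, where $\partial_lU=\alpha_qr+e_q^a\phi_q$;
- $C$ in the other $z$-directions, where $(\partial_lU)^2\le CQ$;
- $Ct$ in each of the $k_j$ directions of $\mathcal K$.

We also have $\log p_j=-\log t+O(1)$ and $-\int\psi_j^2\log\psi_j^2\,d\mu\le C/t$. By (E.1), $\int\psi_j^2V\,d\mu\le C\sqrt K/t$. Hence

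$$\int\psi_j^2\log h^2\,d\mu\le p_j\frac{k_j-3}2\log t+\frac Ct\big(\sqrt K+\log\log t\big).$$

Together with (E.2) and (E.6), this yields

$$t\,\mathcal E(t)\le(c_*+o(1))\log t+C\sqrt K+CK/\log t .$$

Since $C\sqrt K\le K/(2B)+C^2B$, Proposition 3 follows. □

## F Proof of Theorem 2

The system (3.4) is the reversible Langevin diffusion for

$$\pi_N\propto\exp\big(-N\|q_{\mu^N}\|_n^2/(2\tau)\big)\,\gamma^{\otimes N}.$$

Its drift is locally bounded, and $\sum_i\theta_i\cdot\nabla U_{q_{\mu^N}}(\theta_i)\ge-N\|y\|_n^2/2$. It is therefore weakly well posed and does not explode.

Let $\rho_t^N$ be its law and $I$ the relative Fisher information. We use the entropy dissipation inequality for reversible diffusions (Bakry et al., 2014):

$$\mathrm{KL}(\rho^N_t\|\pi_N)+\tau\int_0^tI(\rho_r^N\|\pi_N)\,dr\le\mathrm{KL}(\mu_0^{\otimes N}\|\pi_N).$$

The right side is at most $CN$. By convexity, the law at the random time has relative entropy $O(N)$ and Fisher information $O(N/T_N)=o(1/N)$. For compactly supported Lipschitz fields $\zeta=(\zeta_i)$ on $\Theta^N$, integration by parts gives

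$$\Big|\mathbb E\Big[\sum_i\zeta_i\cdot\nabla U_{q_{\mu^N}}(\theta_i)-\tau\,\mathrm{div}\,\zeta\Big]\Big|\le o(1)\,\big(\mathbb E|\zeta|^2/N\big)^{1/2}.\tag{F.1}$$

### F.1 Convergence of the empirical law

By Jensen's inequality, the normalizer of $\pi_N$ is at least $e^{-CN}$. So the entropy relative to $\gamma^{\otimes N}$ is also $O(N)$, and the one-neuron marginal has bounded entropy relative to $\gamma$. Hence $\mathbb EM_2(\mu^N)$ is bounded. Along a subsequence, $\mu^N$ converges in law to a random pair $(\mu,\sigma)$. The entropy bound also shows that, almost surely, $\mu$ gives no mass to the hyperplanes on which $\nabla U_q$ is discontinuous.

Let $\Xi$ be a smooth compactly supported function of $M_2(\mu^N)$ and finitely many integrals $\int\varphi\,d\mu^N$. Each $\varphi$ is either in $C_c^\infty$, or two-homogeneous and smooth on $\mathbb S$. Apply (F.1) to $\zeta_i=N^{-1}\Xi\,\zeta^0(\theta_i)$, where $\zeta^0\in C_c^\infty$ or $\zeta^0(\theta)=\theta$. Differentiating $\Xi$ contributes $O(1/N)$.

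In the limit, the identities (B.1) hold in expectation against every such $\Xi$, and therefore hold almost surely. We conclude that

$$\mu^N\rightsquigarrow(\mu_*,\sigma_*)\qquad\text{in probability}.\tag{F.2}$$

### F.2 Rotating pairs of neurons

Fix one feature and drop its index. For two neurons $i,l$ in $\mathcal C(\delta)$, consider the field

$$\dot z_i=\omega z_l,\quad\dot z_l=-\omega z_i,\quad\dot b_i=-\omega\frac{a_l}{a_i}b_i,\quad\dot b_l=\omega\frac{a_i}{a_l}b_l,\qquad\omega=\frac{a_i^3a_l^3(a_i^2-a_l^2)}{(a_i^2+a_l^2)^2}.$$

It moves weight to the larger neuron. It preserves $z_iz_i^\top+z_lz_l^\top$, $a_ib_i$ and $a_lb_l$, and hence the predictions on the training set.

Both $|\omega|a_l/a_i$ and $|\omega|a_i/a_l$ are at most $a_i^2a_l^2$. By (2.5), the derivative of $U_q(\theta_i)+U_q(\theta_l)$ along the field is therefore at most

$$\lambda a_i^2a_l^2(|b_i|^2+|b_l|^2).$$

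Write $(a_i,a_l)=\varrho(\sin\vartheta,\cos\vartheta)$. The divergence of the field is

$$(a_ia_l)^k\,\partial_\vartheta\big[(a_ia_l)^{-k}\omega\big]=a_i^2a_l^2\big[(k-3)\cos^22\vartheta+\sin^22\vartheta\big]\ge a_i^2a_l^2,$$

where we used $k\ge4$.

Now subtract $a_i^2a_l^2b_i/(4k)$ from $\dot b_i$ and $a_i^2a_l^2b_l/(4k)$ from $\dot b_l$. Call the resulting field $\zeta^{il}$. Fix $\delta$ so small that $\lambda|b|^2\le a\phi_q(b)/(4k)$ on $\mathcal C(\delta)$ for $q$ near $q_*$. Then

$$\zeta^{il}\cdot\nabla\big(U_q(\theta_i)+U_q(\theta_l)\big)\le0,\qquad\mathrm{div}\,\zeta^{il}\ge\tfrac12a_i^2a_l^2,\qquad|\zeta^{il}_i|\le Ca_i^2a_l^2|\theta_i|.\tag{F.3}$$

The last bound also holds with $i$ and $l$ exchanged.

### F.3 Completion of the proof

Let $\chi$ be a cutoff supported in $\mathcal C(\delta)\cap\{|\theta|\ge R\}$, equal to one on $\mathcal C(\delta/2)\cap\{|\theta|\ge2R\}$, with $|\nabla\chi|\le C/|\theta|$ uniformly in $R$. Let $\Xi$ be a smooth cutoff in $(q_{\mu^N},M_2(\mu^N))$, equal to one near their limit and supported in a small neighborhood of it. Apply (F.1) to

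$$\zeta=\frac{\Xi}{N^2}\sum_{i<l}\chi(\theta_i)\chi(\theta_l)\,\zeta^{il}.$$

By (F.3), $|\zeta_i|\le C|\theta_i|^3/N\le C|\theta_i|$. So $|\zeta|^2\le CN$, and the right side of (F.1) tends to zero.

Since $|\nabla\Xi|\le C/\sqrt N$, the term obtained by differentiating $\Xi$ is bounded. By (F.2), it vanishes with probability tending to one. Differentiating $\chi$ contributes at most $C\,\Xi\int_{\{0<\chi<1\}}|\theta|^2d\mu^N$, and this region receives no condensate.

Put $p_i=\chi(\theta_i)|\theta_i|^2/N$. From (F.1)–(F.3),

$$\limsup_{N\to\infty}\mathbb E\Big[\Xi\sum_{i\ne l}p_ip_l\Big]\le C\int_{\{|\theta|\ge R\}}|\theta|^2d\mu_* .$$

By (F.2), $\sum_ip_i$ converges in probability to a limit that is at least $w$. Also,

$$\Big(\sum_ip_i\Big)\Big(\sum_ip_i-\max_ip_i\Big)\le\sum_{i\ne l}p_ip_l .$$

Letting $R\to\infty$ shows that the largest neuron in $\mathcal C$ has $|\theta|^2/N\ge w-o(1)$ in probability. By (F.2), the whole condensate in this cone is $w\delta_u$. Hence this neuron satisfies $\theta/\sqrt N\to\sqrt w\,u$.

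After these $J$ neurons are removed, the empirical law converges to $\mu_*$ both weakly and in second moment. This is convergence in $W_2$. □
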